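# Near-Optimal Rankings for Two-Sided Market Platforms

Claude

*Autonomous unpublished manuscript*

## Abstract

On a two-sided platform, the ranking shown to one candidate affects the prospects of all others. Su and Joachims bound the expected number of matches from below by a non-concave function and compute its stationary points, with no guarantee relative to the optimum. We show that, for two broad classes of examination functions, social welfare becomes concave after a change of variables. This yields a concave objective that is exact on deterministic rankings, and a lower bound on welfare in terms of the true optimum. For markets without additional fairness constraints, we obtain in polynomial time a fraction $0.89-\epsilon$ of the optimum when $v(k)=1/k$, and $0.94-\epsilon$ for the DCG discount. Known techniques give less than $0.80$ and $0.85$. For $v(k)=k^{-\eta}$ with $0<\eta\le1/2$, we determine the best polynomial-time ratio to be $1-\Theta(\eta^3)$ unless P = NP, whereas known techniques lose $\Omega(\eta)$.

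## 1 Introduction

Job boards and dating services guide their users through rankings, and attention is scarce on both sides. A candidate reads only part of a list of employers, and an employer reads only part of a list of applicants. Sending more candidates to one employer therefore lowers the value of each application, so the rankings have to be chosen jointly.

Su and Joachims [12] formalize this problem with a position-based examination function $v$ on both sides. Their main theorem, which also appears in [11], uses Jensen's inequality to bound social welfare from below when $v$ is convex. The bound is not concave in the rankings, and its stationary points are not compared with the optimal welfare. Later work ranks by matching scores [14], or evaluates welfare exactly and applies local methods [13]. To our knowledge, none of these methods has a proven approximation ratio.

The strongest general guarantee we know comes from concave coverage. Dudycz et al. [5] and Barman et al. [1] approximate that problem within the *Poisson concavity ratio*, which is optimal there for sublinear rewards unless P = NP. Their argument transfers to rankings, as Section 3 explains, and we use it as our benchmark. If only the first position is examined, the ratio is $1-1/e$. Ekbatani et al. [6] surpass it in a ride-hailing model that corresponds to this special case, as Feige and Vondrák [7] did for submodular welfare with demand queries.

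Our contributions are the following.

- We give a concave objective and a lower bound on welfare that together beat the benchmark for the inverse-rank and DCG models (Theorem 3).
- For every $v$ with elasticity at most $\eta\le 1/2$, convex or not, the loss is $O(\eta^3)$. For power laws we prove matching hardness (Theorem 4).
- For every non-constant, nonincreasing $v$, a separate argument beats the benchmark by a positive but unspecified amount (Proposition 5).

Making a function concave by transforming its arguments is a classical idea [2], familiar from the logarithmic substitution in target assignment [10]. What is new here is the transformation for this market and the analysis of its loss. That analysis uses the fact that a candidate must fill *every* position: exposure can vary widely only if many employers are tied, and those employers then supply enough welfare to cover the loss.

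## 2 Problem Formulation

We use the model of [12]. There are candidates $\mathcal C$ and employers $\mathcal J$, with known preferences $r(c,j),r(j,c)\in[0,1]$. The examination function $v:\{1,2,\dots\}\to[0,1]$ is nonincreasing. We take $v(1)=1$, since a constant factor can be absorbed into the preferences.

A policy $\mathbf P=\{P^c\}_{c\in\mathcal C}$ consists of doubly stochastic matrices, where $P^c_{jk}$ is the probability that $c$ sees $j$ at rank $k$. It is *deterministic* if every $P^c$ is a permutation matrix. Candidates act independently. The exposure and the application probability of a pair are
$$x_{cj}=\sum_kP^c_{jk}v(k),\qquad p_{cj}=r(c,j)\,x_{cj}.$$
Each employer sees its applicants in decreasing order of $r(j,\cdot)$, with a fixed rule for ties. If $N_{cj}$ counts the applicants whom $j$ ranks above $c$, the social welfare is
$$\mathbf{SW}(\mathbf P)=\sum_{c,j}p_{cj}\,r(j,c)\,\mathbb E\,v(1+N_{cj}).$$
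We write $\mathrm{OPT}$ for its maximum. The lower bound of [12] replaces $\mathbb E\,v(1+N_{cj})$ by $v(1+\mathbb EN_{cj})$.

Let $d(k)=v(k)-v(k+1)$ and $V(n)=\sum_{k\le n}v(k)$, and interpolate $V$ linearly between integers. Our main theorem needs one of two conditions.

- **(A) Bounded elasticity.** For some $0<\eta\le1/2$, we have $k\,d(k)\le\eta\,v(k+1)$ for all $k$.
- **(B) Log-convex decrements.** We have $d(k)>0$ and $d(k+1)^2\le d(k)\,d(k+2)$ for all $k$.

Condition (A) holds for $k^{-\eta}$ because $(1+1/k)^\eta\le1+\eta/k$. By Cauchy–Schwarz, (B) holds whenever $-v'$ is positive and log-convex. This covers $1/k$ and the DCG discount $1/\log_2(1+k)$, the two examples in [12].

In statements about running time, $v$ is fixed and computable to any precision in polynomial time.

## 3 Near-optimal rankings in two-sided markets

We first rewrite social welfare, then make it concave, and finally derive the lower bound.

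For a vector $p$ of probabilities, let $N=\sum_iY_i$ with independent $Y_i\sim\mathrm{Bernoulli}(p_i)$, and put $F(p)=\mathbb EV(N)$. Let $N_{-S}$ be the same sum without the indices in $S$. For an employer $j$, list the candidates as $c_1,\dots,c_m$ in its order of preference. Put $w_{js}=r(j,c_s)-r(j,c_{s+1})\ge0$, where $r(j,c_{m+1})=0$.

**Lemma 1.** *Social welfare is the following function of the exposures:*
$$\mathbf{SW}(\mathbf P)=W(x):=\sum_{j}\sum_{s=1}^m w_{js}\,F(p_{c_1j},\dots,p_{c_sj}).\tag{1}$$
*The function $F$ is multilinear. For a set $S$ of coordinates, $\partial_SF=\mathbb E(\Delta^{|S|}V)(N_{-S})$, where $\Delta$ is the forward difference. In particular,*
$$F_i=\mathbb E\,v(N_{-i}+1),\qquad F_{il}=-\mathbb E\,d(N_{-il}+1)\quad(i\ne l).$$
*Thus $W$ has nonnegative first and nonpositive second partial derivatives. If $d$ is nonincreasing, its third partial derivatives are nonnegative.*

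*Proof.* Suppose $n_s$ of the candidates $c_1,\dots,c_s$ apply to $j$. The expected number of replies is then
$$\sum_sr(j,c_s)\big(V(n_s)-V(n_{s-1})\big)=\sum_sw_{js}V(n_s).$$
Taking expectations gives (1). Conditioning on the $Y_i$ with $i\in S$ gives the derivatives. □

Both $W$ and its gradient can be computed in polynomial time by convolution; see also [13]. Moreover, $W$ is affine in each $P^c$. We can therefore go through the candidates one at a time and replace $P^c$ by the ranking sorted by $\partial W/\partial x_{cj}$. This makes any policy deterministic without lowering its welfare. In particular, a deterministic policy attains $\mathrm{OPT}$.

**The Poisson benchmark.** Let $\Psi(\mu)=\mathbb EV(\mathrm{Poisson}(\mu))$ and $\alpha=\inf_{\mu>0}\Psi(\mu)/V(\mu)$. With $\mu=\sum_ip_i$, we have
$$\Psi(\mu)\le F(p)\le V(\mu).\tag{2}$$
The first inequality holds for every concave $V$ by [1, Lemma 2.2], and the second is Jensen's. Since $\Psi''(\mu)=-\mathbb E\,d(\mathrm{Poisson}(\mu)+1)$, replacing $F$ by $\Psi$ in (1) gives a concave program with approximation ratio $\alpha$.

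**A change of variables.** We define an increasing convex function $\chi$ on $[0,1]$ with $\chi(0)=0$, and write $\rho=\chi''/\chi'$ and $\varphi=\chi^{-1}$.

Under (A), let $\chi(t)=t^{1+\eta}$, so that $\rho(t)=\eta/t$. Under (B), put
$$d(0)=\frac{d(1)^2}{d(2)},\qquad b=\min\Big\{2,\ \frac1{d(1)}-\frac1{d(0)}\Big\},\qquad \rho(t)=\frac1{1/d(0)+b(1-t)},$$
and normalize $\chi'(0)=1$. Here the ratios $d(k+1)/d(k)$ are nondecreasing and $d$ is summable. So $d$ is decreasing and $b>0$.

**Lemma 2.** *Under (A) or (B), the function $G(z)=W(\varphi(z))$, with $\varphi$ applied to each coordinate, is concave on $(0,\chi(1)]^{\mathcal C\times\mathcal J}$.*

*Proof.* Consider one term of (1), and write $p_i=r_ix_i$. We claim that for every real vector $\xi$,
$$\sum_{i\ne l}F_{il}\,r_ir_l\,\xi_i\xi_l\le\sum_iF_i\,r_i\,\rho(x_i)\,\xi_i^2.\tag{3}$$
This suffices. Since $\varphi''=-\rho(\varphi)\varphi'^2$, the second derivative of the term in direction $h$ is the left side of (3) minus the right side, with $x=\varphi(z)$ and $\xi_i=\varphi'(z_i)h_i$.

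*Under (A)*, reading $k\,d(k)$ as $0$ at $k=0$, we have
$$\sum_{l\ne i}p_l|F_{il}|=\mathbb E[N_{-i}\,d(N_{-i})]\le\eta F_i.\tag{4}$$
Combining this with $r_ir_l|\xi_i\xi_l|\le\frac12p_ip_l(\xi_i^2/x_i^2+\xi_l^2/x_l^2)$ proves (3).

*Under (B)*, the ratio $v(k)/d(k)=v(\infty)/d(k)+\sum_{n\ge0}d(k+n)/d(k)$ is nondecreasing in $k$. Hence $d(n+1)\le d(1)v(n+1)$ for $n\ge0$. Also $d(n)/d(n+1)\le d(0)/d(1)$. Together these give
$$d(n+1-y)\le d(1-y)\,v(n+1)\qquad(n\ge0,\ y\in\{0,1\}).\tag{5}$$
Define
$$\rho_0(t)=\Big(\frac{1-t}{d(1)}+\frac t{d(0)}\Big)^{-1},\qquad\theta_i=\frac{\rho_0(p_i)}{d(1-Y_i)}.$$
Then $\rho_0$ is increasing, $\rho_0\le\rho$, and $\mathbb E\theta_i=1$. For $y\in\{0,1\}$, let $S_y$ be the sum of $r_i\xi_i\theta_i$ over the indices with $Y_i=y$. For every outcome,
$$\sum_{i,l}r_ir_l\xi_i\xi_l\,\theta_i\theta_l\,d(N+1-Y_i-Y_l)=d(N+1)S_0^2+2d(N)S_0S_1+d(N-1)S_1^2\ge0.$$
The inequality holds because $d$ is log-convex on $\{0,1,\dots\}$. When $N=0$, only the first term is present.

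Now take expectations. For $i\ne l$, the argument of $d$ is $N_{-il}+1$, so by independence the term contributes $-F_{il}r_ir_l\xi_i\xi_l$. For $i=l$, (5) gives
$$\mathbb E[\theta_i^2\,d(N_{-i}+1-Y_i)]\le\mathbb E[\theta_i^2\,d(1-Y_i)]\,F_i=\rho_0(p_i)F_i.$$
Since $r_i\rho_0(p_i)\le\rho(x_i)$, inequality (3) follows. □

Our objective averages exposure after the change of variables:
$$\mathbf{SW}_\chi(\mathbf P)=G(z),\qquad z_{cj}=\sum_kP^c_{jk}\,\chi(v(k)).$$
Let $\Gamma(\mathbf P)=\max_{\mathbf Q}\nabla\mathbf{SW}_\chi(\mathbf P)\cdot(\mathbf Q-\mathbf P)$ be its Frank–Wolfe gap, which is zero at a maximizer. Define
$$Z(n)=\sum_{k\le n}\chi(v(k)),\qquad\beta=\inf_{n\ge1}\frac{n\,\chi(V(n)/n)}{Z(n)},\qquad L=\frac{\chi'(1)}{\chi'(v(|\mathcal J|))}.$$
Under (A), put $\lambda=1-\frac{1-\beta}{1-\eta}$. Under (B), put $\lambda=\min\{\beta,1-\delta^2\}$, where $\delta=1-1/\chi(1)$. In both cases $\lambda$ does not depend on the market. We can now state the main result.

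**Theorem 3.** *Assume (A) or (B). Then $\mathbf{SW}_\chi$ is concave and equals $\mathbf{SW}$ on deterministic policies. Every policy satisfies*
$$\mathbf{SW}(\mathbf P)\ \ge\ \lambda\,\mathbf{SW}_\chi(\mathbf P)-3L\,\Gamma(\mathbf P)\ \ge\ \lambda\,\mathrm{OPT}-4L\,\Gamma(\mathbf P).\tag{6}$$
*A deterministic policy with welfare at least $(\lambda-\epsilon)\mathrm{OPT}$ can be computed in time polynomial in the input size and $1/\epsilon$. Moreover:*

1. *Under (A), $\beta\ge(1-\eta-\eta^2)(1-\eta)^{-1-\eta}$, and so $\lambda\ge1-\eta^3/2-O(\eta^4)$.*
2. *For $v(k)=1/k$, $\lambda\ge0.89$.*
3. *For $v(k)=1/\log_2(1+k)$, $\lambda\ge0.94$.*

*Proof.* Items 1–3 are proved in the Appendix, and the algorithm is given after this proof.

Concavity follows from Lemma 2 because $z$ is linear in $\mathbf P$. For a deterministic policy, $\varphi(z)=x$. Hence $\mathrm{OPT}\le\max\mathbf{SW}_\chi\le\mathbf{SW}_\chi(\mathbf P)+\Gamma(\mathbf P)$. This gives the second inequality in (6), since $L\ge1$ and $0\le\lambda\le1$. (Under (A), item 1 gives $\beta\ge1/2$.)

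For the first inequality, write $U=G(z)$, $\omega=\nabla G(z)\ge0$ and $z'=\chi(x)$. Then $\mathbf{SW}(\mathbf P)=G(z')$, and $z'\le z$ by Jensen's inequality.

*The candidate side.* Fix $c$ and $t\ge0$. Let $S=\{j:\omega_{cj}>t\}$ and $n=|S|$, and write $x(S)=\sum_{j\in S}x_{cj}$, and likewise for $z$ and $z'$. Any $n$ rows of a doubly stochastic matrix collect at most the sum of the $n$ largest entries of a vector. Apply this to the nonincreasing vectors $v(k)$ and $\chi(v(k))-\chi'(v(|\mathcal J|))\,v(k)$, $k\le|\mathcal J|$. We get
$$0\le V(n)-x(S)\le\frac{Z(n)-z(S)}{\chi'(v(|\mathcal J|))}.$$
For $n\ge1$, the tangent to $\chi$ at $V(n)/n$ then gives
$$z'(S)\ge n\chi\big(V(n)/n\big)-\chi'(1)\big(V(n)-x(S)\big)\ge\beta z(S)-L\big(Z(n)-z(S)\big).$$
Integrate over $t$ and sum over $c$. The ranking sorted by $\omega_{c\,\cdot}$ attains $Z(n)$ for all $t$ at once, so the terms $Z(n)-z(S)$ add up to $\Gamma$. Therefore
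$$\omega\cdot(z-z')\le(1-\beta)\,\omega\cdot z+L\Gamma.\tag{7}$$

*The employer side under (A).* Put $q=1+\eta$ and $y=\varphi(z)\ge x$. Inequality (4) passes from $F$ to $W$, and it shows that $t^\eta\,\partial_iW(ty)$ is nondecreasing in $t\in(0,1]$. Hence, in each coordinate,
$$\nabla W\big(x+t(y-x)\big)\le\nabla W(ty)\le t^{-\eta}\,\nabla W(y).$$
We also have $y_i\,\partial_iW(y)=q\omega_iz_i$ and $1-x_i/y_i\le1-z_i'/z_i$. Integrating over $t$ gives
$$U-W(x)\le\frac{\nabla W(y)\cdot(y-x)}{1-\eta}\le\frac{q\,\omega\cdot(z-z')}{1-\eta}.$$
Since $\nabla W$ is nonincreasing and $W(0)=0$, we have $q\,\omega\cdot z=\nabla W(y)\cdot y\le U$. Now (7) and $q/(1-\eta)\le3$ give (6).

*The employer side under (B).* Here $t\le\chi(t)\le\chi(1)t$, so $z'\ge x\ge(1-\delta)z$. For $0\le y\le z$, define
$$D(y)=U-\omega\cdot(z-y)-G(y).$$
All second partial derivatives of $G$ are nonpositive, so $D$ is nonincreasing in each coordinate. Thus $D(z')\le D((1-\delta)z)$ and $D(0)=U-\omega\cdot z\ge0$.

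Let $g(t)=G(tz)$. We have $\varphi'>0$ and $\varphi''<0$. Since $\rho'=b\rho^2$, we also have $\varphi'''=(2-b)\rho(\varphi)^2\varphi'^3\ge0$. By Lemma 1, every term in the chain rule for $g'''$ is nonnegative, so $-g''$ is nonincreasing. Taylor's formula gives
$$D((1-\delta)z)=\delta^2\int_0^1(1-s)\big(-g''(1-\delta s)\big)ds\le\delta^2\int_0^1(1-s)\big(-g''(1-s)\big)ds=\delta^2D(0).$$
Together with (7), this yields
$$G(z')\ge U-(1-\beta)\,\omega\cdot z-\delta^2(U-\omega\cdot z)-L\Gamma\ge\lambda U-L\Gamma.\qquad\square$$

**Optimization.** We maximize $\mathbf{SW}_\chi$ by the Frank–Wolfe method [8], with its standard gap analysis [9]. Start from any policy, fix a step size $\tau$, and repeat:

- Step 1: compute $\omega=\nabla G(z)$, and let $Q^c$ rank the employers by decreasing $\omega_{cj}$.
- Step 2: replace $\mathbf P$ by $(1-\tau)\mathbf P+\tau\mathbf Q$.

Let $M=\max_{c,j}r(c,j)r(j,c)$. Placing a maximizing pair at rank 1 shows that $\mathrm{OPT}\ge M$, because $W$ is monotone. By Lemma 1, the first and second partial derivatives of $W$ are at most $M$ in absolute value.

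On $[\chi(v(|\mathcal J|)),\chi(1)]$, the functions $\varphi'$ and $\varphi''$ are polynomially bounded in $|\mathcal J|$, and so is $L$. Under (B) these bounds are constants, and under (A) they follow from $v(k)\ge1/k$. Hence there is a polynomial $K\ge1$ in the market size such that $\mathbf{SW}_\chi$ and its second derivative along any segment of policies are at most $KM$ in absolute value.

Each iteration therefore gains at least $\tau\Gamma-\tau^2KM/2$. Among $\lceil\tau^{-2}\rceil$ iterates, one has $\Gamma\le\frac32\tau KM$. For $\tau=\epsilon/(6LK)$, its welfare is at least $(\lambda-\epsilon)\mathrm{OPT}$ by (6). The sorting step after Lemma 1 makes it deterministic, so no Birkhoff decomposition [4] is needed.

## 4 Social Welfare vs. Computation

It is natural to ask how much of the remaining loss an efficient algorithm could avoid. The next theorem, proved in the Appendix, gives a limit.

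**Theorem 4.** *There is an absolute constant $c_0>0$ with the following property. For every nonincreasing convex $v$ with $1=v(1)>v(2)$, it is NP-hard to approximate $\mathrm{OPT}$ within a factor $1-c_0(1-v(2))^3$.*

So neither the inverse-rank model nor the DCG model has a polynomial-time approximation scheme unless P = NP. For $v(k)=k^{-\eta}$ with $0<\eta\le1/2$, we have $1-v(2)\ge\eta/2$. Theorems 3 and 4 thus show that **the optimal polynomial-time ratio for these power laws is $1-\Theta(\eta^3)$**, unless P = NP.

## 5 Comparison with the Poisson Benchmark

Since $V(n)\le n-d(1)\max\{n-1,0\}$, we have $\alpha\le\Psi(1)\le1-d(1)/e$. The two guarantees compare as follows.

| $v(k)$ | Poisson ratio $\alpha$ | Ratio $\lambda$ of Theorem 3 |
|---|---|---|
| $1/k$ | $0.7965\ldots$ [1, 5] | $\ge0.89$ |
| $1/\log_2(1+k)$ | $\le\Psi(1)<0.849$ | $\ge0.94$ |
| $k^{-\eta}$, $\eta\le1/2$ | $\le1-\eta/(2e)$ | $\ge1-\eta^3/2-O(\eta^4)$ |

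Some convex functions satisfy neither (A) nor (B), and we do not claim that $\lambda>\alpha$ whenever these conditions hold. The benchmark can nevertheless always be beaten.

**Proposition 5.** *For every non-constant, nonincreasing $v$ with $v(1)=1$, there are $\epsilon_v>0$ and a polynomial-time algorithm with approximation ratio $\alpha+\epsilon_v$.*

The proof is in the Appendix. As noted above, the case in which only the first position is examined is known [6].

## 6 Discussion and Future work

For the standard examination models, a concave program gives rankings with nearly optimal social welfare. For power laws with exponent at most $1/2$, its loss has the best possible order.

Several questions remain. (1) The exact approximation threshold for $v(k)=1/k$ is open. (2) Bound (6) is strong near a maximizer of $\mathbf{SW}_\chi$, but it need not exceed the bound of [12] at an arbitrary policy. For this reason our guarantee does not extend to the individual-utility constraints of [12]. (3) It would be useful to find the order of the optimal loss for truncated and geometric examination functions.

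## 7 Appendix

This appendix proves items 1–3 of Theorem 3, then Theorem 4 and Proposition 5.

**Bounded elasticity (item 1).** Condition (A) gives
$$V(k)-kv(k+1)=\sum_{i\le k}i\,d(i)\le\eta V(k).$$
So $V(t)-tV'(t)\le\eta V(t)$ between integers, and $V(t)/t^{1-\eta}$ is nondecreasing.

Fix $n$. On $(0,1]$, let $h(t)=n\,v(\lceil nt\rceil)/V(n)$ and $h_0(t)=(1-\eta)t^{-\eta}$. Then
$$\int_0^sh=\frac{V(ns)}{V(n)}\le s^{1-\eta}=\int_0^sh_0.$$
Since $h^\eta$ is a nonnegative, nonincreasing step function, $\int h^\eta(h_0-h)\ge0$. Convexity gives $h_0^{1+\eta}-h^{1+\eta}\ge(1+\eta)h^\eta(h_0-h)$, and hence
$$\frac{Z(n)}{n\chi(V(n)/n)}=\int_0^1h^{1+\eta}\le\int_0^1h_0^{1+\eta}=\frac{(1-\eta)^{1+\eta}}{1-\eta-\eta^2}.$$
The logarithm of the right side is $\eta^3/2+O(\eta^4)$. □

**Inverse rank (item 2).** Here $d(0)=3/2$, $b=4/3$, and
$$\chi(t)=6\big(1-(1-2t/3)^{1/4}\big)=t+\tfrac14t^2+\tfrac7{72}t^3+\cdots,$$
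with all coefficients positive. Since $\chi(1)<1.441$, we have $\delta^2<0.094$. It remains to show that $\beta\ge0.89$.

The values of $\chi(1/k)-1/k$ for $k=1,2,3,4$ are at most $0.44099$, $0.07839$, $0.03205$ and $0.01735$. For $k\ge5$ they are at most $0.2715/k^2$, because $(\chi(t)-t)/t^2$ is increasing. So their total is below $0.629$, and the terms with $k>n$ contribute at least $1/(4(n+1))$. With $H_n=V(n)$, this gives
$$0.89\,Z(n)\le0.89H_n+0.56-\frac{0.22}{n+1}.$$
It therefore suffices to show $a_n+a_n'\ge0.56$, where
$$a_n=0.11H_n+\frac{H_n^2}{4n},\qquad a_n'=\frac{7H_n^3}{72n^2}+\frac{0.22}{n+1}.$$

For $n\le5$, direct evaluation gives $a_n+a_n'>0.59$. For $n\ge6$, the sequence $a_n'$ decreases and $a_n$ increases. To see the latter, note that
$$(n+1)(a_{n+1}-a_n)\ge0.11-\frac14\Big(\frac{H_n(H_n-2)}n+\frac{2H_n}{n(n+1)}\Big)\ge0.11-\frac{0.31+0.12}4>0,$$
where we used $1/n\le1.94e^{-H_n}$ and $\max_{H\ge0}H(H-2)e^{-H}<0.159$. The remaining cases are:

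- $6\le n\le10$: $a_6>0.519$ and $a'_{10}>0.044$.
- $11\le n\le20$: $a_{11}>0.539$ and $a'_{20}>0.021$.
- $n=21$: $a_{21}>0.559$ and $a'_{21}>0.02$.
- $n\ge22$: $a_{22}>0.56$. □

**DCG (item 3).** Here $b=1.74829\ldots$ and
$$\chi(t)=\frac{1-(1-b\,d(1)t)^{1-1/b}}{(b-1)d(1)},\qquad d(1)=0.36907\ldots$$
Since $\chi(1)<1.298$, we have $\delta^2<0.053$. It remains to show that $\beta\ge0.94$.

Put $T_t(s)=\chi(t)+\chi'(t)(s-t)-0.94\chi(s)$. By convexity of $\chi$, for every $t$,
$$n\chi(V(n)/n)-0.94Z(n)\ge\sum_{k\le n}T_t(v(k)).$$
The table gives lower bounds on $1000\,T_t(v(k))$. Since $T_t$ is concave, any value between two columns is at least the smaller of their entries.

| $t$ | $k=1$ | $2$ | $3$ | $7$ | $63$ | $2^{16}-1$ | used for |
|---|---|---|---|---|---|---|---|
| $v(2)$ | 4 | 43 | 26 | −11 | | | $n\le7$ |
| $1/3$ | −98 | 15 | 25 | 21 | 3 | | $7<n\le63$ |
| $1/6$ | −159 | −15 | 5 | 14 | 10 | 1 | $63<n<2^{16}$ |
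| $0$ | −220 | −52 | −23 | −2 | 4 | 3 | $n\ge2^{16}$ |

For $n\le3$ all terms are positive. Otherwise the sums in the four rows are at least $73-4\cdot11$, $-83+5\cdot21$, $-174+61\cdot5$ and $-62\cdot220+65000\cdot3$, all of which are positive. In the last row, the terms beyond the table are nonnegative because $T_0(0)=0$. □

**Hardness (Theorem 4).** By Berman and Karpinski [3], there is a rational $\zeta\in(0,1)$ such that it is NP-hard to estimate the maximum cut of an $n$-vertex 3-regular graph within $\zeta n$. Put $\epsilon=\zeta/32$, $c_0=\epsilon^2$ and $\kappa=1-v(2)$. Given such a graph, build the following market.

- Each vertex $u$ gives two employers $u^+,u^-$ and one *heavy* candidate with preference $1$ for both.
- Each edge $uu'$ gives two *light* candidates. One has preference $\epsilon$ for $u^+$ and $u'^+$. The other has preference $\epsilon$ for $u^-$ and $u'^-$.
- All other $r(c,j)$ are $0$, and all $r(j,c)$ are $1$.

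By monotonicity, some optimal deterministic policy shows each candidate its two acceptable employers first. Their exposures are $1-\kappa/2\pm\kappa/2$. So each candidate is described by a sign, which enters its two employers with opposite values. Let $s_u$ be the sign of the heavy candidate at $u^+$.

Each employer has one heavy and three light candidates, and its welfare is the same multilinear polynomial in their four signs. Expand it around the midpoint using Lemma 1.

- The constant terms add up to a known number $C$.
- The linear terms cancel between the two employers of each candidate.
- Each heavy–light product has the same coefficient $-h$. The other two light candidates both abstain with probability at least $1-2\epsilon$, so $h\ge\epsilon(\kappa/2)^2\kappa(1-2\epsilon)\ge\epsilon\kappa^3/8$.
- The remaining eight monomials each contain at least two light signs. Since $d$ is nonincreasing with values in $[0,\kappa]$, the second, third and fourth differences of $V$ are at most $\kappa$ in absolute value. So each coefficient is at most $\epsilon^2\kappa^3/4$ in absolute value.

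In the heavy–light terms, a light candidate of the edge $uu'$ contributes $\pm h(s_u-s_{u'})$, and its sign can be chosen freely. Summing over the edges and the $2n$ employers gives
$$|\mathrm{OPT}-C-4h\cdot\mathrm{maxcut}|\le4n\epsilon^2\kappa^3.$$
Also $\mathrm{OPT}\le2n(1+3\epsilon)\le4n$. A $(1-c_0\kappa^3)$-approximation therefore determines the maximum cut within $8n\epsilon^2\kappa^3/(4h)\le16\epsilon n=\zeta n/2$. □

**General examination functions (Proposition 5).** As $v$ is not constant, $\Psi$ is strictly concave and $\alpha<1$. Let $k_0$ be the last rank with $v(k_0)=1$. Fix a rational $\theta<1$ larger than $\alpha$, $v(k_0+1)$ and $1/2$. For a probability vector $p$, let $\mu=\sum_ip_i$, and let $n$ be the number of entries that are at least $\theta$.

We claim that for some $\epsilon\in(0,1-\alpha]$, every $p$ satisfies
$$\max\{\Psi(\mu),\ \theta V(n)\}\ge(\alpha+\epsilon)F(p).\tag{8}$$
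Otherwise, take a sequence of counterexamples with $\epsilon\to0$. By (2), $\Psi(\mu)/V(\mu)\to\alpha$ and $F(p)/V(\mu)\to1$.

The ratio $\Psi(\mu)/V(\mu)$ tends to $1$ as $\mu\to0$. It also tends to $1$ as $\mu\to\infty$, because $V(t)\ge V(\mu)\min\{1,t/\mu\}$. So along a subsequence, $\mu\to k\in(0,\infty)$ with $\Psi(k)=\alpha V(k)$. The function $\Psi-\alpha V$ is nonnegative, and it is strictly concave wherever $V$ is affine. Hence $k$ is an integer with $d(k)>0$.

Jensen's inequality for the concave function $V(t)-d(k)\min\{t,k\}$ gives
$$V(\mu)-F(p)\ge\tfrac12d(k)\big(\mathbb E|N-k|-|\mu-k|\big).$$
Thus $\mathbb P(N=k)\to1$, and so $\prod_i|1-2p_i|=|\mathbb E(-1)^N|\to1$. This forces $\sum_i\min\{p_i,1-p_i\}\to0$. Eventually $n=k$, so $\theta V(n)/F(p)\to\theta>\alpha$. This contradiction proves (8).

Let $\tau=\epsilon/2$. Using (8) and $\Psi(\mu)\ge\alpha F(p)$, either case of the maximum gives
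$$(1-\tau)\Psi(\mu)+\tau\theta V(n)\ge(\alpha+\epsilon^2/2)F(p).\tag{9}$$

The algorithm returns the better of two policies. The first solves the Poisson program to relative accuracy $\epsilon^2/4$, by Frank–Wolfe as in Section 3.

The second selects pairs with $r(c,j)\ge\theta$, at most $k_0$ per candidate, to maximize $\sum_{j,s}w_{js}V(n_{js})$. Here $n_{js}$ counts the selected pairs among the top $s$ candidates of $j$. This is a maximum-profit flow problem. Each candidate supplies up to $k_0$ units. They pass through unit-capacity pair nodes $(c,j)$ to unit-capacity slots $(j,i)$, earning $r(j,c)v(i)$.

Showing the selected pairs first gives welfare at least $\theta\sum_{j,s}w_{js}V(n_{js})$, since $V(i)\ge iV(n)/n$ for $i\le n$. The pairs with $p_{cj}\ge\theta$ in an optimal deterministic policy form a feasible selection, because $\theta>v(k_0+1)$. Summing (9) over the terms of (1) for that policy shows that the better of our two policies has welfare at least $(\alpha+\epsilon^2/4)\mathrm{OPT}$. □
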